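# Convex Programming with Inexact Data Either Obeys Rohn's Criterion or Is ∀ℝ-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether all linear programming problems with data in given intervals have optimal solutions after an exactly known closed convex constraint is added. We prove a dichotomy. Suppose that on each nonempty polyhedral section of the convex set every linear function attains its minimum or decreases along a half-line. Then Rohn's criterion, which uses $2^p+1$ exact problems for $p$ inexact rows, remains valid. For every other closed convex set, combined with suitable fixed linear constraints, the question is hard for the universal theory of the reals (∀ℝ), and it is coNP-hard with only three inexact coefficients. For semialgebraic sets defined over the rationals, the two cases give coNP-complete and ∀ℝ-complete problems, respectively. The constraint $x_1^2\le x_2$ alone gives ∀ℝ-completeness. We also prove a dichotomy for feasibility of interval inequalities in free variables, and deduce that checking feasibility of all semidefinite programs with data in given intervals is ∀ℝ-complete.

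**Keywords**

Convex programming, inexact data, strong solvability, existential theory of the reals

## 1 Introduction

Let $S\subseteq\mathbb R^q_+$ be a nonempty closed convex set, known exactly, and put $X=S\times\mathbb R_+^{n-q}$. We study the family of problems

$$\min\{c^Tx;\ Ax=b,\ x\in X\} \tag{1.1}$$

whose coefficients vary independently within the bounds

$$\underline A\le A\le\overline A,\qquad \underline b\le b\le\overline b,\qquad \underline c\le c\le\overline c. \tag{1.2}$$

Here $A$ is $m\times n$. A coefficient is *inexact* if its two bounds differ, and $p$ is the number of equations containing an inexact coefficient.

For $X=\mathbb R^n_+$, Rohn [16] proved that all members of the family have optimal solutions exactly when the following two conditions hold.

**(R1)** Each of the $2^p$ *extreme systems*, obtained by choosing $(\underline Ax)_i=\overline b_i$ or $(\overline Ax)_i=\underline b_i$ for every $i$, has a solution in $X$.

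**(R2)** The problem $\min\{\underline c^Tx;\ \underline Ax\le\overline b,\ \overline Ax\ge\underline b,\ x\in X\}$ has an optimal solution.

We call this equivalence *Rohn's criterion*. In [18] he reduced regularity of interval matrices [13] to the same question. Thus the linear case is coNP-complete, but tractable for small $p$. Conditions (R1) and (R2) make sense for every $S$, and we ask how far this picture extends into convex programming.

The surveys [5], [7] classify many interval problems as polynomial, NP-hard or coNP-hard. Hladík [6] treats convex quadratic objectives under linear constraints, and Lewis [10] characterizes the structured distance of a conic system from ill-posedness. Rohn and Kreslová [19] showed that if all systems of an interval family of linear inequalities are solvable, then they have a common solution. Ben-Tal and Nemirovski [2] proved this for general rowwise uncertainty under a boundedness assumption. For recent complexity studies of parametric and robust linear programs, see [3], [14]. We know of no earlier classification of the families (1.1), (1.2) by the set $S$.

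Recall that ∃ℝ is the class of problems reducible in polynomial time to real solvability of polynomial systems with integer coefficients, and that ∀ℝ consists of their complements [20]. It is known that coNP ⊆ ∀ℝ ⊆ PSPACE, and the first inclusion is believed to be strict.

In section 2 we determine the convex constraints for which Rohn's criterion is valid, and show that all the others lead to ∀ℝ-hardness. For these, unless P = NP, there is also no algorithm whose running time is a function of $p$ times a polynomial. The conic sections illustrate the result: an ellipse preserves the criterion, while a parabola or a hyperbola gives a ∀ℝ-complete problem. The main device is a system in which independent coefficients can cause a failure only if they are equal, so that independent intervals imitate a repeated parameter. Section 3 discusses the scope of the results.

## 2 Main results

A nonempty closed convex set $C\subseteq\mathbb R^d$ is called *tame* if, for every polyhedron $Q$ meeting $C$, each linear function either attains its minimum on $C\cap Q$ or strictly decreases along some half-line in $C\cap Q$. A *block over $C$* is a nonempty set

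$$S=\{z\in\mathbb R_+^q;\ Gz=h,\ Tz\in C\}$$

with real $G,h,T$. Blocks are the ways of attaching $C$ to a problem by exact linear constraints. For fixed $S$, let SOLV($S$) be the following problem.

**Instance.** Rational bounds (1.2).

**Question.** Do all members of the family (1.1), (1.2) possess optimal solutions?

**Theorem 1** *Let $C$ be a nonempty closed convex set.*

*(i) If $C$ is tame, then Rohn's criterion is valid for every block over $C$.*

*(ii) If $C$ is not tame, then there is a block $S$ over $C$ for which the criterion is false and SOLV($S$) is ∀ℝ-hard. For this $S$, the problem is coNP-hard even on instances with three inexact coefficients. Both hardness statements hold with $b$ and $c$ exact and all members feasible.*

*Proof.* 0) We freely use exact inequalities, and sign-free variables having only exact coefficients. Slack variables and splitting bring these to the form (1.1) without repeating any inexact coefficient. We write $\operatorname{rec}$ for the recession cone. The recession cone of a linear image of a nonempty polyhedron is the image of its recession cone.

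1) For any $S$, all members are feasible if and only if (R1) holds. The argument is Rohn's convex hull theorem [17]. Necessity is clear. Conversely, for $y\in\{-1,1\}^m$ let $x^y\in X$ solve the extreme system with $(\underline Ax)_i=\overline b_i$ when $y_i=1$ and $(\overline Ax)_i=\underline b_i$ when $y_i=-1$. Fix $A,b$ satisfying (1.2). Since $x^y\ge0$, we have $y_i(Ax^y-b)_i\ge0$ for all $i$.

If $0$ were outside the convex hull of the vectors $Ax^y-b$, some $u$ would satisfy $u^T(Ax^y-b)<0$ for all $y$. This fails when $y$ agrees in sign with $u$. Hence a convex combination of the $x^y$ solves $Ax=b$.

2) Let $C$ be tame. Consider a feasible problem

$$\min\{c^Tx;\ x\in R,\ T'x\in C\},$$

with $R$ a polyhedron, which has no optimal solution. We claim that some $g\in\operatorname{rec}R$ satisfies $T'g\in\operatorname{rec}C$ and $c^Tg<0$.

We may assume that there is no such $g$ with $T'g=0$. Then $\varphi(z)=\min\{c^Tx;\ x\in R,\ T'x=z\}$ is finite on $T'R$, and $T'R$ is a finite union of polyhedra $Q$ on which $\varphi$ is affine. On one of the nonempty sets $C\cap Q$ the function $\varphi$ has no minimum, so it decreases along a half-line in that set. The graph of $\varphi$ over this half-line is a half-line in $\{(T'x,c^Tx);\ x\in R\}$. Its direction is the image of the required $g$.

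The claim applies to (1.1) and to the problem in (R2). If (R1) and (R2) hold, then every member is feasible, and its objective is bounded below by the value in (R2). By the claim, it has an optimal solution.

Conversely, let all members have optimal solutions. Then (R1) holds and the problem in (R2) is feasible. By the claim, (R2) is now equivalent to unsolvability of

$$g\in\operatorname{rec}X,\qquad \underline Ag\le0\le\overline Ag,\qquad \underline c^Tg\le-1. \tag{2.1}$$

If $g$ solves (2.1), then rowwise convex combinations of $\underline A$ and $\overline A$ give an admissible $A$ with $Ag=0$. A member with data $A$ and $\underline c$ is then unbounded, a contradiction. This proves (i).

3) From now on, let $C$ be not tame. We show that some block $S$ over $C$ has one of the following properties.

**(Hyp)** The projection of $S$ onto the first coordinate has infimum $0$ and does not contain $0$.

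**(Par)** The projection $E$ of $S$ onto the first two coordinates $(r,s)$ is closed and contains $(0,0)$. For each $r\ge0$, it contains $(r,s)$ for all sufficiently large $s$. For each $\mu$, the set $E\cap\{s\le\mu r\}$ is bounded.

The first case corresponds to an asymptote in the sense of Klee [9].

Call a set a *shadow* if it is an affine image of $C\cap Q$ for some polyhedron $Q$. Shadows are convex, and the class of shadows is closed under affine maps and under intersection with polyhedra. By part 0), a nonempty shadow in $\mathbb R^k_+$ is the projection of a block onto its first $k$ coordinates.

Suppose that a shadow $D$ is not closed. Take $z\in\operatorname{cl}D\setminus D$ and a relative interior point $z'$ of $D$. Then $D\cap[z,z']=(z,z']$. Hence $(0,1]$ is a shadow, which gives (Hyp).

Suppose instead that all shadows are closed. Then a linear function bounded above on a nonempty shadow attains its maximum. As $C$ is not tame, there are a shadow $D\subseteq\mathbb R^k$ and a linear function $\ell$ which is unbounded above on $D$ but increases along no half-line in $D$. Choose them with $k$ minimal.

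Take $z_i\in D$ with $\ell(z_i)\to\infty$, and a limit point $g$ of $z_i/\|z_i\|$. Then $g\in\operatorname{rec}D$ and $\ell(g)\ge0$, so $\ell(g)=0$. Let $\pi:\mathbb R^k\to\mathbb R^{k-1}$ be linear with kernel $\mathbb Rg$. The function $\ell$ factors through $\pi$. By minimality, $\pi(D)$ contains a half-line $\{\pi(z_0+rf);\ r\ge0\}$ with $z_0\in D$ and $\ell(f)>0$. Put

$$E=\{(r,s)\ge0;\ z_0+rf+sg\in D\}.$$

As $f$ and $g$ are independent, $E$ is a shadow, and therefore closed. It contains $(0,0)$. For each $r\ge0$ it contains $(r,s)$ for all large $s$, because $g\in\operatorname{rec}D$. If $E\cap\{s\le\mu r\}$ were unbounded, it would contain a half-line along which $r$ increases. Then $\ell$ would increase along a half-line in $D$. Hence (Par) holds.

4) The criterion is false in both cases. Under (Par), minimize $-r$ subject to $\gamma s-r=0$, where $\gamma\in[0,1]$. For $\gamma=0$ we get $r=0$, and for $\gamma>0$ the feasible pairs $(r,s)$ form a nonempty compact set. So every member has an optimal solution. But the problem in (R2) imposes only $0\le r\le s$ on $E$, and is unbounded.

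Under (Hyp), minimize $c_1x_1$ subject to $x_1\le\sigma$, where $c_1\in[-1,1]$ and $\sigma$ belongs to the projection. Both (R1) and (R2) hold, but for $c_1=1$ the infimum is not attained.

5) We now prepare the problems from which we reduce. A *parametric system* consists of:

- a rational box $J=J_1\times\dots\times J_\nu\subseteq\mathbb R^\nu_+$;
- indices $j(1),\dots,j(N)\in\{1,\dots,\nu\}$;
- a polytope $P\subseteq\mathbb R^N_+\times\mathbb R^N$, given as $P=\{M\lambda;\ B\lambda\le a\}$ with rational $M,B,a$.

Its solution set is

$$Z=\{t\in J;\ \text{some }(\xi,w)\in P\text{ has }w_k=t_{j(k)}\xi_k\text{ for all }k\}. \tag{2.2}$$

We say that the pair $(\xi_k,w_k)$ is *attached* to $t_{j(k)}$. We may assume $P\ne\emptyset$, since an empty $P$ can be detected in polynomial time and replaced by a fixed system with $Z=\emptyset$. We prove that deciding $Z\ne\emptyset$ and deciding $Z\ne J$ are both ∃ℝ-hard.

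By [1], it is ∃ℝ-complete to decide whether a system of equations of the forms

$$t_i=1,\qquad t_i+t_j=t_k,\qquad t_it_j=1 \tag{2.3}$$

has a solution in $J=[\frac12,2]^\nu$. Let $z$ range over the points of $J$ satisfying the linear equations of the system. Attach $(1,z_i)$ to $t_i$ for each $i$, and attach $(z_j,1)$ to $t_i$ for each equation $t_it_j=1$. Then $Z$ is the solution set of (2.3). This settles the first problem.

For the second, we pass to strict inequalities by a standard argument (cf. [20]). Write the equations (2.3) as $g_i(t)=0$. By [8, Theorem 1], a positive minimum of an integer quartic polynomial on $[\frac12,2]^\nu$ is at least $2^{-2^L}$, where $L$ is bounded by a fixed polynomial in the input length. Apply this to $\sum_i g_i^2$. For a suitable polynomially bounded $K$, the system (2.3) is then solvable exactly when

$$\varepsilon_0<\tfrac12,\qquad \varepsilon_{l+1}<\varepsilon_l^2\quad(0\le l<K),\qquad -\varepsilon_K<g_i(t)<\varepsilon_K$$

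has a solution in $[\frac12,2]^\nu\times[0,1]^{K+1}$. Thus it is ∃ℝ-hard to decide whether quadratic polynomials

$$f_i(t)=f_{i0}+\sum_j f_{ij}t_j+\sum_{j,l}f_{ijl}t_jt_l$$

are simultaneously positive at some point of a box $J\subseteq[0,2]^\nu$.

Given such polynomials, consider the polytope of all $z_i\ge0$, $z_{ij}\in[0,2]$, $z_{ijl}\in[0,4]$ satisfying

$$\sum_i z_i=1,\qquad \sum_i\Big(f_{i0}z_i+\sum_jf_{ij}z_{ij}+\sum_{j,l}f_{ijl}z_{ijl}\Big)\le0.$$

Attach $(z_i,z_{ij})$ to $t_j$ and $(z_{ij},z_{ijl})$ to $t_l$. A point $t\in J$ lies in $Z$ exactly when some convex combination of the $f_i(t)$ is nonpositive. Hence $J\setminus Z$ is the set where all $f_i$ are positive.

6) Both problems of part 5) are NP-hard for $\nu=1$, $N=2$. We use a variant of Matsui's construction [11].

Take a formula in conjunctive normal form with $k$ variables and three literals per clause. Let $z\in[0,1]^k$ be such that in each clause the literal values, $z_i$ or $1-z_i$, sum to at least $1$. For $i<j$ let

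$$\max(0,z_i+z_j-1)\le z_{ij}\le\min(z_i,z_j).$$

Let $\Gamma$ be the polygon of all resulting points

$$U=\sum_i8^{-i}z_i,\qquad V=\sum_i64^{-i}z_i+2\sum_{i<j}8^{-i-j}z_{ij}.$$

It is nonempty, since all $z_i$ may equal $\frac12$. Put $\delta_i=\min(z_i,1-z_i)$. Then $z_i-z_i^2\ge\delta_i/2$ and $z_{ij}-z_iz_j\ge-\delta_i$, so

$$V-U^2\ge\Big(\frac12-\frac27\Big)\sum_i64^{-i}\delta_i.$$

A satisfying assignment gives a point of $\Gamma$ with $V=U^2$ and $U\in[0,1]$. If the formula is unsatisfiable, rounding $z$ violates a clause. The three literal values in that clause are at most $\frac12$ and sum to at least $1$, so some $\delta_i\ge\frac13$. In this case $V-U^2\ge\varepsilon:=64^{-k}/14$ throughout $\Gamma$.

Take $J=[0,1]$, and attach the pairs $(1,U)$ and $(U,V)$ to the single parameter $t$. Then $Z=\{t\in J;\ (t,t^2)\in\Gamma\}$. So $Z\ne\emptyset$ exactly when the formula is satisfiable.

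For the second problem, put $\psi(t)=\varepsilon+\max_\Gamma(2tU-V)$ and replace $\Gamma$ by

$$\Gamma'=\{(U',V');\ 0\le U'\le1,\ \psi(U')\le V'\le1\}.$$

This polygon contains $(0,1)$. By LP duality, it is a linear image of a polyhedron of polynomial size. Now $Z=\{t\in J;\ \psi(t)\le t^2\}$, and

$$\psi(t)-t^2=\varepsilon+\max_\Gamma\big(U^2-V-(t-U)^2\big).$$

Hence $Z\ne J$ exactly when the formula is satisfiable.

7) We now replace the repeated parameters by independent coefficients. As $P$ is nonempty and bounded,

$$\{M\lambda;\ B\lambda\le ra\}=rP\qquad\text{for all }r\ge0,$$

including $r=0$. So $(\xi,w)\in rP$ is an exact linear constraint. Add the equations

$$\alpha_js=\tau_j,\qquad \eta_k=s+\xi_k,\qquad \gamma_k\eta_k=\tau_{j(k)}+w_k+\rho_k \tag{2.4}$$

for all $j$ and $k$, where $r,s,\eta_k\ge0$. The only inexact coefficients are $\alpha_j\in J_j$ and $\gamma_k\in J_{j(k)}$. There are $\nu+N$ of them. Each occurs once and multiplies a nonnegative variable. Eliminating $\tau$ and $\eta$ turns (2.4) into

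$$\rho_k=(\gamma_k-\alpha_{j(k)})s+\gamma_k\xi_k-w_k\qquad(k=1,\dots,N). \tag{2.5}$$

Call the data *coherent* if $\gamma_k=\alpha_{j(k)}$ for all $k$.

Suppose that $S$ satisfies (Par). Let $r,s$ be the first two variables of the block, set $\rho=0$, and minimize $-r$. Every member is feasible, with $r=s=0$.

If the data are not coherent, then (2.5) and $(\xi,w)\in rP$ imply $s\le\mu r$ for some $\mu$ depending on the data. The linear constraints confine $(r,s)$ to a polyhedral cone. Its intersection with $E$ is therefore compact, and an optimal solution exists.

If the data are coherent, then $s$ disappears from (2.5). For $\alpha\notin Z$ this forces $r=0$, and an optimal solution exists. For $\alpha\in Z$ every $r\ge0$ is feasible with a sufficiently large $s$, and the member is unbounded.

Thus the members without an optimal solution are exactly the coherent ones with $\alpha\in Z$. The answer to SOLV($S$) is "yes" if and only if $Z=\emptyset$.

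8) Suppose that $S$ satisfies (Hyp). Use the same linear system in variables separate from those of the block. Set $s=1$ and $\rho=\rho^+-\rho^-$ with $\rho^\pm\ge0$. Minimize

$$f=\sum_k(\rho_k^++\rho_k^-)$$

subject to the further constraint $x_1\le r+f$, where $x_1$ is the first variable of the block. By (Hyp), this constraint can be met exactly when $r+f>0$.

Without this constraint we have a feasible LP problem with an optimal value $f^*\ge0$. With it, the problem is still feasible and has infimum $f^*$, because $\rho_1^+$ and $\rho_1^-$ can be raised by the same small amount. If $f^*>0$, the infimum is attained. If $f^*=0$, it is attained exactly when (2.5) has a solution with $\rho=0$ and $r>0$.

For data that are not coherent, $\rho=0$ is incompatible with $r=0$. So an optimal solution exists in either case. For coherent data, $r=0$ gives $f^*=0$, and a solution with $\rho=0$, $r>0$ exists exactly when $\alpha\in Z$.

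Thus the members without an optimal solution are exactly the coherent ones with $\alpha\notin Z$. The answer is "yes" if and only if $Z=J$.

In both parts 7) and 8), part 5) gives ∀ℝ-hardness and part 6) gives coNP-hardness with $\nu+N=3$. This proves (ii). ∎

For semialgebraic sets we obtain matching upper bounds. Call a block *algebraic* if the entries of $G,h,T$ are algebraic numbers.

**Theorem 2** *Let $C$ be a nonempty closed convex semialgebraic set defined over the rationals.*

*(i) If $C$ is tame, then for every algebraic block $S$ over $C$ the problem SOLV($S$) is coNP-complete, and it is decidable in time $2^p$ times a polynomial in the input length.*

*(ii) If $C$ is not tame, then for some algebraic block $S$ over $C$ the problem SOLV($S$) is ∀ℝ-complete, and coNP-hard with three inexact coefficients.*

*Proof.* 0) An algebraic block and its recession cone are described by quantifier-free formulas with integer coefficients. We use two standard facts.

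First, by Carathéodory's theorem, a polyhedron in $\mathbb R^k$ is a finite union of *pieces*, each generated by at most $k+1$ points and directions. If it is given as a rational linear image of a rational polyhedron, the generators can be chosen rational and of polynomial size.

Second, consider a fixed semialgebraic function defined over the rationals. At a rational argument of length $L$, its value is a root of a nonzero integer polynomial of bounded degree with coefficients of length $O(L)$. The value is therefore zero or has absolute value between $2^{-O(L)}$ and $2^{O(L)}$. It can be approximated by bisection in time polynomial in $L$ and the number of digits required.

1) Let $W$ be $S$ or $\operatorname{rec}S$, and let $R\subseteq\mathbb R^q$ be given as a rational linear image of a rational polyhedron. We show that $R\cap W\ne\emptyset$ is decidable in polynomial time.

The least norm of a common point of $W$ and a piece is a semialgebraic function of the generators of the piece. Hence we may intersect $R$ with a box whose bounds have polynomial length. Now $R$ is a polytope. The distance between $W$ and a piece is also a semialgebraic function of the generators. So the minimum of $\operatorname{dist}(\cdot,W)$ on $R$ is zero or at least $2^{-L'}$, with $L'$ polynomially bounded. It is zero exactly when $R$ meets $W$.

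The distance function is convex and can be evaluated to any precision in polynomial time. The ellipsoid method [4, Theorem 4.3.13], applied in the affine hull of $R$, distinguishes the two cases.

2) Let $C$ be tame. By parts 1) and 2) of the preceding proof, it suffices to test the $2^p$ extreme systems and the system (2.1). We have just shown that each test takes polynomial time. This gives the time bound, and guessing a failed test gives membership in coNP. Hardness follows by placing Rohn's instances [18] on variables outside the block and giving the block variables zero cost.

3) We prove that SOLV($S$) belongs to ∀ℝ for every algebraic block. For a given member, put

$$R=\{(x_1,\dots,x_q,c^Tx);\ Ax=b,\ x\ge0\},\qquad S'=S\times\mathbb R.$$

We claim that the member has no optimal solution exactly when there are polyhedra $R^-\subseteq R\subseteq R^+$ such that $R^-$ has at most $q+2$ generators, $R^+$ is defined by at most $q+2$ inequalities, and

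$$(\forall z\in R^+\cap S')\ (\exists z'\in R^-\cap S')\quad z'_{q+1}<z_{q+1}. \tag{2.6}$$

Empty polyhedra are allowed.

Clearly (2.6) excludes an optimal solution. Conversely, suppose that there is none, and let $\mu\in[-\infty,\infty]$ be the infimum. Then $R$ misses the convex set $S'\cap\{z_{q+1}\le\mu\}$. By Helly's theorem, at most $q+2$ of the inequalities defining $R$ give a polyhedron $R^+$ that also misses this set. For $R^-$ take a piece of $R$ on whose intersection with $S'$ the infimum is still $\mu$, or the empty set if $\mu=\infty$. Then (2.6) holds.

Condition (2.6) involves a bounded number of real parameters, so it is equivalent to a fixed quantifier-free formula. The inclusion $R^-\subseteq R$ is certified by preimages of the generators, and $R\subseteq R^+$ by LP multipliers. If $R$ is empty, we define $R^+$ by $0\le-1$. Quantifying existentially over the data (1.2) and these certificates expresses the answer "no" by a formula of polynomial size.

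4) Let $C$ be not tame. Fix the dimensions of the block found in part 3) of the preceding proof. The triples $(G,h,T)$ of these dimensions which give (Hyp) or (Par) form a nonempty semialgebraic set defined over the rationals. This set contains an algebraic point. The hardness proofs apply to the corresponding block, and (ii) follows. ∎

**Corollary 3** *(i) The sum of a nonempty compact convex set and a polyhedral cone is tame. In particular, polyhedra and ellipsoids are tame.*

*(ii) A closed convex cone is tame if and only if it is polyhedral.*

*(iii) For each of the sets*

$$S=\{x\in\mathbb R^2_+;\ x_1^2\le x_2\},\qquad S=\{x\in\mathbb R^2_+;\ x_1x_2\ge1\},$$

*the problem SOLV($S$) is ∀ℝ-complete, and coNP-hard with three inexact coefficients.*

*Proof.* (i) Write $C=C_0+K$. For fixed $z$, minimizing $\ell(z+g)$ over $g\in K$ with $z+g\in Q$ is an LP problem. If it is unbounded for some $z\in C_0$, we get the required half-line. Otherwise its value is a continuous piecewise affine function of $z$ on a polyhedron. It attains its minimum on the intersection of this polyhedron with the compact set $C_0$.

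(ii) By Mirkil's theorem [12], a closed convex cone that is not polyhedral has a nonclosed linear image in the plane. As in part 3) of the proof of Theorem 1, $(0,1]$ is then a shadow, which contradicts tameness. The converse is contained in (i).

(iii) The first set satisfies (Par) and the second satisfies (Hyp). Membership in ∀ℝ is part 3) of the proof of Theorem 2. ∎

So far, inexact coefficients have multiplied only nonnegative variables, and (R1) has always decided feasibility. With free variables, such as the off-diagonal entries of a semidefinite matrix, feasibility has its own dichotomy. Consider the systems

$$Ax\le b,\qquad Tx\in C,\qquad x\in\mathbb R^n, \tag{2.7}$$

with $T$ exact and $A,b$ as in (1.2). Say that $C$ has the *Farkas property* if, for every nonempty polyhedron $Q$ disjoint from $C$, there are $\ell$ and $\beta$ such that $\ell^Tz\le\beta$ on $Q$ and $\ell^Tz>\beta$ on $C$. Polyhedra and compact convex sets have this property. For rational polyhedra $C$, feasibility of all systems (2.7) is decidable in polynomial time by [19].

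**Theorem 4** *Let $C$ be a nonempty convex set.*

*(i) If $C$ has the Farkas property, then all systems (2.7) are solvable if and only if they have a common solution.*

*(ii) Otherwise there are a fixed matrix $T$ and fixed exact inequalities, with real coefficients and involving a fixed number of variables, with the following property. For families obtained by adding variables and inequalities with rational bounds, deciding whether all systems (2.7) are solvable is ∀ℝ-hard, and coNP-hard with three inexact coefficients.*

*Proof.* 1) Let $A_c$ and $\Delta$ be the midpoint and radius of $[\underline A,\overline A]$. The common solutions of the linear inequalities form the polyhedron $R=\{x;\ A_cx+\Delta|x|\le\underline b\}$.

Suppose that $TR$ misses $C$. Take $\ell,\beta$ from the Farkas property, or $\ell=0$, $\beta=-1$ if $R$ is empty. LP duality, applied to $A_cx+\Delta x'\le\underline b$, $-x'\le x\le x'$, gives $y\ge0$ with

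$$|T^T\ell-A_c^Ty|\le\Delta^Ty,\qquad \underline b^Ty\le\beta.$$

Column by column, we can choose an admissible $A$ with $A^Ty=T^T\ell$. Then $Ax\le\underline b$ implies $\ell^TTx\le\beta$, so this system (2.7) is unsolvable. The other implication in (i) is obvious.

2) Let $Q$ violate the Farkas property, and put $D=C-Q$. Then $D$ is convex and $0\notin D$. No linear function is positive throughout $D$, since such a function and its maximum on $Q$ would provide $\ell$ and $\beta$.

Choose a subspace $L$ of minimal dimension such that no linear function is positive throughout $D\cap L$. By separation, some nonzero linear function $u$ on $L$ is nonnegative on $D\cap L$. The set $D\cap L\cap\ker u$ is nonempty, and by minimality some linear function $v$ is positive on it. The image $F$ of $D\cap L$ under $(u,v)$ is a convex subset of

$$\Lambda=\{(u,v);\ u>0\}\cup\{(0,v);\ v>0\}.$$

It contains a point with $u=0$. For each $\mu$, it also contains a point with $\mu u+v\le0$, and such a point has $u>0$. Hence the positive multiples of points of $F$ fill out $\Lambda$. The condition $(u,v)\in F$ is expressed by one constraint $z\in C$ and fixed exact linear constraints.

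3) Given a parametric system as in (2.2), impose $(u,v)\in F$ together with

$$\omega_k\le\gamma_k\theta_k,\qquad \omega'_j\le\alpha_j\theta'_j,\qquad \theta'_j+\sum_{k:\,j(k)=j}\theta_k=0,$$

$$u\le\sum_k\omega_k+\sum_j\omega'_j,\qquad v\le\min_{(\xi,w)\in P}(\xi^T\omega-w^T\theta).$$

The new variables are free, and $\alpha_j\in J_j$, $\gamma_k\in J_{j(k)}$ are the only inexact coefficients. By LP duality, the last condition is an exact homogeneous linear system of polynomial size in additional variables. All the displayed constraints are homogeneous, so we may replace $F$ by $\Lambda$.

The constraints imply

$$u\le\sum_k(\gamma_k-\alpha_{j(k)})\theta_k,$$

and equality is possible for each $\theta$. If the data are not coherent, we can thus take $u>0$ and $v$ sufficiently negative, and the system is solvable.

If the data are coherent, then $u\ge0$ forces $u=0$ and $\omega_k=\gamma_k\theta_k$ for all $k$. The system is then solvable exactly when some $\theta$ satisfies

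$$\sum_k\theta_k(\gamma_k\xi_k-w_k)>0\qquad\text{for all }(\xi,w)\in P.$$

By separation of a point from a polytope, this means $\alpha\notin Z$. So all systems are solvable if and only if $Z=\emptyset$. Parts 5) and 6) of the proof of Theorem 1 now give (ii). ∎

**Corollary 5** *Consider the families $\min\{c^Tx;\ Ax=b,\ x\in K\}$ with rational bounds (1.2), where $K$ is the cone of positive semidefinite matrices of a given order and $x$ lists the entries on and above the diagonal. Deciding whether all members are feasible and deciding whether all have optimal solutions are both ∀ℝ-complete. Both are coNP-hard with three inexact coefficients.*

*Proof.* The matrix

$$\begin{pmatrix}u&1-v\\1-v&z\end{pmatrix}$$

is positive semidefinite for some $z$ exactly when $u>0$ or $(u,v)=(0,1)$. This set can serve as $F$ in the preceding proof. Use this matrix as one diagonal block. Place each free variable off the diagonal of its own $2\times2$ block, and each slack variable in a $1\times1$ block. Give all remaining entries zero coefficients. With $c=0$, this proves hardness of both problems.

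For membership we use two results of Ramana [15]. Every semidefinite program has an explicit semidefinite dual of polynomial size, which satisfies weak duality and attains the primal value whenever that value is finite. Every semidefinite system has an explicit alternative semidefinite system of polynomial size, which is solvable exactly when the original is not. In both constructions the coefficients are affine in the data.

By the first result, a member has an optimal solution exactly when the system of primal constraints, dual constraints and equality of objectives is solvable. By the second, its unsolvability is an existential condition on the data. So the answer "no" lies in ∃ℝ. Feasibility is the case $c=0$. ∎

## 3 Concluding remarks

In the linear case with rational bounds, Rohn's criterion shows that a negative answer is always witnessed by a member with rational data. With the constraint $x_1^2\le x_2$ this fails, regardless of any complexity assumption. The equations $t_0=2$, $t_{i+1}^2=t_i$ $(0\le i<k)$ on $[1,2]^{k+1}$ can be written in the form (2.2). Part 7) of the proof of Theorem 1 then gives a family of polynomial size with exactly one unsolvable member. The data of this member include an algebraic number of degree $2^k$.

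As in [18], hardness does not require wide intervals. A term $\gamma\eta$ can be replaced by $(\mu+\gamma)\eta-\mu\eta'$, where $\mu$ is a large constant and $\eta'=\eta$ is a new exact equation. Hence the relative widths of all intervals can be made smaller than any prescribed positive number.

The hardness in Theorem 1 does depend on admitting objectives with some coefficient at its lower bound, as happens whenever one of them is exact. Let $\underline c<\overline c$ componentwise, and keep only the members with $c>\underline c$. For *every* closed convex $S$, these members all have optimal solutions if and only if (R1) holds and (2.1) is unsolvable. Indeed, under (R1) a solution of (2.1) gives an unbounded member with $c$ close to $\underline c$. Conversely, a feasible member without an optimal solution has an unbounded level set. A nonzero recession direction $g\ge0$ of this set satisfies $Ag=0$ and $\underline c^Tg<c^Tg\le0$, so a multiple of $g$ solves (2.1). Thus $2^p+1$ exact convex systems always settle this weaker question, while Rohn's criterion settles the full question for all blocks over $C$ exactly when $C$ is tame.
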